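# The Lifetime of the Random Feature Plateau in the Student-Teacher Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature model whose width $K$ is polynomial in the input dimension $N$ cannot learn a single neuron, and its generalization error stops on a plateau. We keep the initialization of this model and train the first layer as well, with the same learning rate as the second. For the error function activation and $K=N^\gamma$, with any $\gamma>2$ that is not an odd integer, we prove that the network settles on the random feature plateau, and we compute how long it stays there, including the constant. Then the hidden unit with the largest initial overlap aligns with the teacher, and the error decays to zero exponentially, at a rate independent of $N$ and $K$. The lazy regime is therefore transient at all these widths, however large the exponent. We also treat tanh, softplus and GELU, and one-pass stochastic gradient descent with a polynomially small learning rate.

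## 1. Introduction

Wide networks with output weights of order $K^{-1/2}$ begin their training in the lazy regime, where the hidden weights barely move (Jacot et al., 2018; Chizat et al., 2019). The random feature model (RFM) idealizes this regime by freezing them.

Worschech and Rosenow (2023) studied online learning of a single teacher neuron by an RFM, in order to quantify the gap between lazy and fully trained networks. For the error function and large $K/N$ they obtained the plateau $\frac1{2\pi}(\frac\pi3-1)$. They observed that one student vector close to the teacher would remove the plateau, and that drawing such a vector requires exponentially large $K$.

This leaves open what the plateau means for the network that the RFM is meant to describe. Does that network reach the plateau? If so, does it ever leave, and when?

We answer these questions for wide networks. For example, take $g(x)=\operatorname{erf}(x/\sqrt2)$ and $K=N^\gamma$ with $2<\gamma<3$. The fully trained network stays on the plateau above until the time

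$$T=(1+o(1))\,4\pi(\pi-3)\,\frac{N^2}{\ln^2K},$$

and then reaches any fixed accuracy within a time of order one. The unit with the largest initial overlap decides the outcome, although this overlap is only about $\sqrt{2\ln K/N}$. Larger exponents $\gamma$ give lower plateaus with longer lifetimes.

The mechanism is screening. The many lazy units fit the low-degree part of the teacher. Each unit is then left in a potential that is very flat at small overlaps, and the best placed unit escapes first. To prove this, we must control all $K$ interacting units individually, over a polynomially long time and along an unstable trajectory. We do so by a cavity argument.

## 2. Related work

Yehudai and Shamir (2019) proved lower bounds for learning one neuron with random features. The plateau heights at polynomial width are due to Ghorbani et al. (2021). From that work and from Mei et al. (2022) we take the idea that the high-degree part of the kernel acts as a ridge penalty. Boix-Adserà and Littwin (2023) found the worst-case time for which a network is guaranteed to stay lazy, and asked what happens just beyond it. Lyu et al. (2024) proved a sharp exit from the kernel regime that is driven by weight decay, which is absent here.

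Escape from small overlaps is governed by the information exponent (Ben Arous et al., 2021). The closest rigorous result is that of Ren et al. (2025), who obtain sharp transition times, set by the largest initial overlaps, for teachers with many units. They assume an information exponent above two, a polynomially small initialization and a width that is a small power of $N$. Their unused units thus have negligible output. In our setting the information exponent is one, the initialization is the standard one, and the other units create the plateau.

Zhou et al. (2026) estimate the onset of specialization at extensive width by following the largest overlap once the linear and quadratic parts are learned. Bocchi et al. (2026) find a similar role for the best aligned unit in quadratic networks. Berthier et al. (2023) and Mahankali et al. (2023) work in the mean-field scaling, and Xu and Du (2023) keep the output weights fixed. Our comparison of trajectories with one unit left out follows the leave-one-out method of Chen et al. (2019).

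We know of no earlier proof that a polynomially wide nonlinear network with this initialization leaves its lazy plateau at a sharp time and converges to the teacher.

## 3. Setup

The input is $\xi\sim\mathcal N(0,I_N)$. The teacher outputs $g(b\cdot\xi)$ and the student outputs $\sum_{i=1}^Kc_i\,g(w_i\cdot\xi)$, where $b$ and the $w_i$ lie on the unit sphere. The overlaps are $R_i=w_i\cdot b$, and $\epsilon_g$ is half the mean squared difference of the outputs. The initial vectors $w_i^0$ are uniform and $c_i(0)\sim\mathcal N(0,1/K)$, all independently.

One-pass stochastic gradient descent (SGD) with step $\eta/K$ in both layers has, in the time $t=\eta p/K$ after $p$ examples, the mean path

$$\dot c_i=-\partial_{c_i}\epsilon_g,\qquad \dot w_i=-\nabla_{w_i}\epsilon_g.\tag{1}$$

Here $\nabla$ is the gradient on the sphere. The RFM omits the second equation.

Let $g$ be smooth, with all derivatives of polynomial growth. Write

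$$\mathbb E[g(w\cdot\xi)g(w'\cdot\xi)]=h(w\cdot w'),\qquad h(q)=\sum_jh_jq^j.$$

The $h_j\ge0$ decay faster than any power of $j$. We let $\ln K/\ln N\to\gamma$ and assume one of the following.

* **(O)** $h_j>0$ exactly for odd $j$, and $\gamma>2$ is not an odd integer.
* **(E)** $h_j>0$ exactly for even $j$ and for $j=1$, and $\gamma>3$ is not an even integer.

The error function and tanh are of type (O), because $g'$ has a positive Fourier transform. Softplus and GELU are of type (E), by the same argument for $g''$.

Define $\ell$ and $k$ by $\ell<\gamma<k=\ell+2$, with $\ell$ odd in case (O) and even in case (E). Put $L=\ln K$ and

$$\mu=\sum_{j\ge k}h_j,\quad \lambda=\frac{\mu N^\ell}{\ell!\,K},\quad \psi(x)=\lambda x^\ell+h_kx^k,\quad \tau(R)=\mu\int_R^\infty\frac{dx}{\psi(x)\psi'(x)}.$$

Let $*$ be the index attaining $R_{\max}=\max_i|R_i(0)|$, and let $T$ be the first time at which $|R_*|=1/2$.

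**Theorem 1.** *For every $\delta>0$ there are $a,C>0$ such that, for large $N$, the following hold for the flow (1) with probability at least $1-\delta$.*

*(a) $|T/\tau(R_{\max})-1|\le C/L$.*

*(b) The asymptotic error of the RFM is within $N^{-a}$ of $\mu/2$, and the fully trained network satisfies*
$$|\epsilon_g(t)-\mu/2|\le N^{-a}+C(T-t)^{-1/2}\qquad(L^3\le t<T).$$

*(c) $|w_i(t)-w_i^0|\le N^{-a}$ for all $i\ne*$ and $t\le T$.*

*(d) For each fixed $M$, $\epsilon_g(t)\le Ce^{-aM}+o(1)$ for all $t\ge T+M$.*

*(e) In case (O), and in case (E) if $R_*(0)>0$,*
$$\epsilon_g(t)\le Ce^{-a(t-T)}\qquad(t\ge T).$$
*Moreover $(c_*,w_*)\to\pm(1,b)$ and $c_i\to0$ for all $i\ne*$.*

Since $NR_{\max}^2/(2L)\to1$ in probability, part (a) gives

$$T\sim\begin{cases}\dfrac{(\ell!)^2K^2}{2\ell(\ell-1)\,\mu\,N^{\ell+1}(2L)^{\ell-1}},&\gamma<\ell+1,\\[3mm]\dfrac{\mu}{2k(k-1)h_k^2}\Big(\dfrac N{2L}\Big)^{k-1},&\gamma>\ell+1.\end{cases}$$

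The example in the introduction has $\mu=\frac13-\frac1\pi$ and $h_3=\frac1{24\pi}$. Theorem 2 in Appendix A.4 transfers the result to SGD.

**Conventions.** Constants $a,C$ may change from line to line. We write $A\prec B$ for $A\le L^CB$, and $A\asymp B$ for equality up to constant factors. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability measure on the sphere.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $h$, with norm $\|\cdot\|$, and put $\phi_w=h(w\cdot\,)$. With the residual $V=\phi_b-\sum_ic_i\phi_{w_i}$, Eq. (1) reads

$$\epsilon_g=\tfrac12\|V\|^2,\qquad\dot c_i=V(w_i),\qquad\dot w_i=c_i\nabla V(w_i).$$

We split $f=f_-+f_+$ into spherical harmonics of degree at most $\ell$ and at least $k$, and split $\mathcal H$ and $h$ accordingly. From now on $\mu$ denotes $h_+(1)$. By Eq. (5) below this changes it by $O(1/N)$, which does not affect the theorem.

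For an antisymmetric matrix $A$ let $\partial_Af(w)=\frac d{dr}f(e^{rA}w)|_{r=0}$. Let $|D^sf(w)|$ be the supremum of $|\partial_{A_1}\cdots\partial_{A_s}f(w)|$ over matrices with $\sum_{m<n}A_{mn}^2\le1$. Then $|Df|=|\nabla f|$, and the slope of $|D^sf|$ is at most $|D^{s+1}f|$. Appendix A.1 shows that, for fixed $s$,

$$|D^sf|\le C\|f\|\quad(f\in\mathcal H),\qquad\|p\|\le CN^{\ell/2}\|p\|_2\quad(p\in\mathcal H_-).\tag2$$

**Scales.** We use

$$x_0=\sqrt{L/N},\quad\sigma=\psi(N^{-1/2}),\quad\rho=\sqrt K\sigma,\quad\kappa=\rho^{1/(2k+3)},\quad t_0=L^3.$$

They satisfy

$$\rho^2\asymp N^\ell/K+K/N^k,\qquad aN^{-1/2}\le\rho\le N^{-a}.\tag3$$

Either $\ell\ge3$ or $\lambda=o(1/N)$. Hence

$$\psi(y)\le C(y/x)^3\psi(x)\quad(N^{-1/2}\le y\le x),\qquad\psi(x)\asymp x\psi'(x).\tag4$$

Let $P_j$ be the Gegenbauer polynomials, with $P_j(1)=1$. The residual on the plateau will be close to

$$U(w)=u(w\cdot b),\qquad u=\lambda P_\ell+h_+.$$

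The function $u$ has parity $(-1)^\ell$. With $y=|q|+N^{-1/2}$ and $s\le2$, Appendix A.1 gives

$$h_+^{(s)}(q)=\frac{d^s}{dq^s}\sum_{j\ge k}h_jq^j+O\Big(\frac{y^{k-2-s}}N\Big),\qquad P_\ell^{(s)}(q)=\frac{d^s}{dq^s}q^\ell+O\Big(\frac{y^{\ell-2-s}}N\Big).\tag5$$

Thus $|u^{(s)}(q)|\le C\psi(y)y^{-s}$. For $ax_0\le q\le1$ we have $u\asymp\psi$, $u'\asymp\psi'$ and $uu'=\psi\psi'\,(1+O(1/L+q^2))$.

**Typical initializations.** With probability as close to one as we wish, for suitable constants,

$$\begin{gathered}|w_i^0\cdot w_j^0|\le Cx_0\ \ (i\ne j),\qquad|c_i(0)|\le C\sqrt{L/K},\qquad\epsilon_g(0)\le C,\\ x_0\le R_{\max}\le Cx_0,\qquad N\big(R_{\max}^2-R_i(0)^2\big)\ge a\ \ (i\ne*).\end{gathered}\tag6$$

For the last bound, condition on the second largest overlap and use that $NR_i(0)^2$ has a bounded hazard rate on $[1,CL]$. The others follow from standard tail estimates and Markov's inequality. We assume (6) throughout. As the error decreases along (1), $\|V\|\le C$ at all times, also for networks with one or two units removed.

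## 4. Dynamics of a Single Hidden Unit

We first follow one unit in a field close to $U$. Define

$$\tau_u(R)=\mu\int_R^1\frac{dq}{u(q)u'(q)},\qquad T_0=\tau_u(R_{\max}).$$

By (4) and (5), $\tau_u(R)\asymp\psi'(R)^{-2}$ for $ax_0\le R\le1/2$. Also $T_0=\tau(R_{\max})(1+O(1/L))$ and $N\le T_0\le CN^{k-1}$.

By (6), the value of $\tau_u$ at the second largest overlap is at least $T_0(1+3a_0/L)$ for some $a_0>0$. Put

$$T'=T_0(1+a_0/L),\qquad\Lambda(t)=(T'-t+T_0/L)^{-1/2}.$$

On $[0,T']$ we have

$$a\psi'(x_0)\le\Lambda\le C\sqrt L\,\psi'(x_0),\qquad\int_0^{T'}\Lambda^2\,dt\le C\ln L.\tag7$$

We also use

$$x_i=x_0+|w_i-w_i^0|,\quad\omega_i=(1+\sqrt N|R_i(0)|)^6,\quad\sigma_1=L^{-3/2}\psi(x_0),\quad\chi(t)=\sigma+\frac{L^3e^{-t/L}}{\sqrt K}.$$

The relative error of the field will be a function $\theta(t)$ such that, for each fixed $a>0$,

$$\theta\ge L^{-3/2}\frac\chi\sigma,\qquad\int_0^te^{-a(t-s)}\sigma^2\theta(s)^2\,ds\prec\chi(t)^2,\qquad\theta\le2L^{-3/2}\ \text{ for }t\ge\frac{t_0}2.\tag8$$

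In particular $\sigma\le\chi\prec\sigma\theta$ and $\int_0^{t_0}\sigma^2\theta^2\prec1/K$.

**Lemma 1.** *Fix $M$ and let $t_1\le\min(T',T+M)$. Suppose that (8) holds on $[0,t_1]$, and that there*

$$\dot c_i=u(R_i)-\mu c_i+e,\qquad\dot w_i=c_i(\nabla U(w_i)+e'),\qquad|e|,\ x_i|e'|\le\theta\psi(x_i).\tag9$$

*Then the following hold on this interval.*

1. *For $t\le t_0$: $|c_i|\prec\chi$, $|\dot c_i|\prec\sigma\theta$ and $|w_i-w_i^0|\le1/N$.*
2. *For $t\ge t_0$: $|c_i|+|\dot c_i|\le C\psi(x_i)$.*
3. *For $t\ge t_0$ and $i\ne*$:*
$$|w_i-w_i^0|\le CL^{-2}\omega_i/\sqrt N,\qquad|c_i|+|\dot c_i|\le C\omega_i\sigma_1,\qquad\psi'(x_i)\le C\Lambda.$$
4. *For $t\ge t_0$ and $i=*$: $|R_*|\asymp x_*$ and $c_*u'(R_*)R_*>0$. Until time $T$, $\frac d{dt}|R_*|\asymp\psi(x_*)\psi'(x_*)$.*
5. *If $i=*$ and $t_1=\min(T',T+M)$, then $T=T_0(1+O(L^{-3/2}))$. At time $T+M$ the pair $(c_*,w_*)$ is within $Ce^{-aM}+o(1)$ of $(1,b)$ or $((-1)^\ell,-b)$, according to the sign of $R_*(0)$. These constants do not depend on $M$.*

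*Proof.* We drop the index. While $t\le t_0$ and $x\le2x_0$, we have $|u|+|e|\prec\sigma\theta$ and $|\nabla U|+|e'|\prec\sqrt N\sigma\theta$. Variation of constants and (8) give $|c|\prec\chi$. The displacement is then $\prec\sqrt N/K$, which proves part 1.

Next let $d=\mu c-u(R)$, so that $\dot d=-\mu d+\mu e-u'\dot R$. Let $t\ge t_0/2$. While $x\le\kappa$ and $|c|\prec\psi(x)$, we have $|\dot w|\prec\psi(x)\psi'(x)$. Hence $|u'\dot R|\le L^{-3/2}\psi(x)$ and $\frac d{dt}\ln\psi(x)=o(1)$. Variation of constants gives $|d|\le CL^{-3/2}\psi(x)$ for $t\ge t_0$, which maintains $|c|\le C\psi(x)$. So, from $t_0$ until $x$ reaches $\kappa$, we have $|\dot c|\le CL^{-3/2}\psi(x)$ and

$$\mu\dot w=\big[u(R)+O(L^{-3/2}\psi(x))\big]\big[u'(R)(b-Rw)+O(L^{-3/2}\psi'(x))\big].\tag{10}$$

*Small initial overlaps.* Let $z=\omega^{1/6}\le a_1\sqrt L$. While $|w-w^0|\le z/\sqrt N$, Eq. (4) bounds the two brackets by $Cz^3\sigma_1$ and $Cz^2\sqrt N\sigma_1$. Since $N\sigma_1^2T'\asymp L^{-2}$, the displacement is at most $CL^{-2}z^5/\sqrt N$. For a small constant $a_1$ this is below $z/\sqrt N$. Parts 2 and 3 follow.

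*Large initial overlaps.* Let $z>a_1\sqrt L$. By parity we may take $R(0)>0$. While $x\le CR$, Eq. (10) gives $\mu\dot R=uu'\,(1+O(L^{-3/2}))$ and $|\dot w|\le2\dot R$. The latter maintains $x\le CR$. Therefore, until $x$ reaches $\kappa$,

$$\tau_u(R(t))=\tau_u(R(0))-t+O(L^{-3/2}T_0).\tag{11}$$

For $i\ne*$ the right side is at least $T'-t+a_0T_0/L$. Thus $\psi'(x)\le C\Lambda$. By (4) and (7), $x\le CL^{1/4}x_0$ and $\psi(x)\le CL^{9/4}\sigma_1$. As $\omega\ge aL^3$, parts 2 and 3 follow.

*The largest overlap.* We have $\psi'(\kappa)^{-2}\le C\sqrt N$. By (11), $x_*$ therefore reaches $\kappa$ at time $T_0(1+O(L^{-3/2}))$.

From then until $T$, the region $a_2u(R)\le\mu c\le2u(R)$ is invariant for a small constant $a_2$. Inside it, $\dot R\asymp cu'$ and $|\dot w|\le2\dot R$. On its upper boundary, $\dot c<0<\frac d{dt}u(R)$. On its lower boundary, $\dot c\ge u/2$ and $a_2\frac d{dt}u(R)\le Ca_2^2u$. Hence $\dot R\asymp\psi\psi'$, and $R$ reaches $1/2$ after a further time $O(\sqrt N)$. In particular $T+M<T'$.

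After $T$, Eq. (9) keeps $R\ge1/2$ and keeps $c$ between two positive constants. Thus $\frac d{dt}(1-R)\le-a(1-R)+o(1)$. Together with $u(1)=\mu+\lambda$ and the equation for $c$, this proves the remaining claims. ∎

Parts 3 and 4 imply, for every $i$ and $t_0\le s\le t\le t_1$,

$$x_i(s)\prec x_i(t),\qquad\int_{t_0}^t\psi(x_i)^2\le C\min\big(1,L^Cx_i(t)^2\big),\qquad\int_{t_0}^t\psi'(x_i)^2\le CL.\tag{12}$$

Here and in the cavity argument below, constants may depend on $M$.

## 5. Generalization Error on the Plateau

We now show that every unit does see a field of the form (9).

Consider $W=(w_j)_{j\in I}$, where $I$ omits at most two indices. Call $W$ *$\Delta$-admissible* if it lies within Frobenius distance $\Delta$ of a configuration with $|w_j-w_j^0|\le L^{-7/4}\omega_j/\sqrt N$ for all $j$. Write

$$\Phi c=\sum_{j\in I}c_j\phi_{w_j},\qquad\Phi^*f=(f(w_j))_{j\in I},\qquad\Phi_\pm c=(\Phi c)_\pm,\qquad\Pi_i=\operatorname{span}(b,w_i^0).$$

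The next lemma is proved in Appendix A.2.

**Lemma 2.** *With probability as close to one as we wish, the following hold for all $\Delta\le1$, all $\Delta$-admissible $W$, all $p\in\mathcal H_-$ and all $f\in\mathcal H_+$:*

$$|\Phi^*p|^2=(1+O(L^{-7/4}))K\|p\|_2^2,\qquad\|\Phi_+^*\Phi_+-\mu\|_{\rm op}\le L^C\rho+C\Delta,\tag{13}$$

$$\sum_j\omega_j^2|\nabla p(w_j)|^2\le CNK\|p\|_2^2,\qquad\sum_j\omega_j^2|\nabla f(w_j)|^2\prec N\rho^2\|f\|^2.\tag{14}$$

*If $i\notin I$, $d=\Delta+\operatorname{dist}(w,\Pi_i)$, and $v$ is a unit tangent vector at $w$, then*

$$|\Phi_+^*\phi_w|\le L^C\rho+Cd^3,\qquad|\Phi_+^*\partial_v\phi_w|\le L^C\sqrt\rho+Cd.\tag{15}$$

*If $\Delta=0$, then*

$$|\Phi_+^*\phi_b|\le C\rho,\qquad|\Phi^*p\cdot\Phi_+^*\phi_b|\le CL^{-7/4}K\sigma\|p\|_2.\tag{16}$$

By (2), (3) and (13), we also have $\|p\|\le C\rho|\Phi^*p|$. We measure deviations from $U$ in the norm

$$[f]=\|f_-\|_2/\sigma+\|f_+\|.$$

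**Lemma 3.** *For a network on a $0$-admissible configuration, with $\dot c=\Phi^*V$,*

$$|c|+\|V-U\|\le C(\rho+|\dot c|),\qquad[V-U]\le CL^{-7/4}+C|\dot c|/\rho.\tag{17}$$

*If the network follows (1) and stays $0$-admissible, then $|\dot c|\le N^Ce^{-at}+L^C\rho^{3/2}$.*

*Proof.* There is a vector $v$ with $\Phi_-v=(\phi_b)_-$ and $|v|\le C\rho$. It satisfies

$$\Phi^*\Phi(c-v)=\Phi_+^*\phi_b-\Phi_+^*\Phi_+v-\dot c.$$

Since $\Phi^*\Phi\succeq\mu/2$, this bounds $|c|$, and hence $(V-U)_+=-\Phi_+c$.

Now take the scalar product of $\dot c=\Phi^*V_-+\Phi_+^*\phi_b-\Phi_+^*\Phi_+c$ with $\Phi^*p$. We have $c\cdot\Phi^*p=p(b)-\langle p,V_-\rangle$. Eqs. (2), (13) and (16) give

$$|K\langle p,V_-\rangle_2-\mu p(b)|\le C\|p\|_2\Big(L^{-7/4}K(\|V_-\|_2+\sigma)+\sqrt K|\dot c|\Big).$$

Let $n_j$ be the dimension of the harmonics of degree $j$. In $L^2$, evaluation at $b$ on $\mathcal H_-$ is represented by $Z_b=\sum_{j\le\ell,\,h_j>0}n_jP_j(b\cdot\,)$. We have $\|\mu Z_b/K-U_-\|_2\le C\sigma/\sqrt N$ and $\|U_-\|_2\le C\sigma$. This proves the second bound in (17). The first then follows from $N^{\ell/2}\sigma\le C\rho^2$.

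Along the flow $|c|\le C$, because $\|\Phi c\|\le C$. Differentiating $\dot c=\Phi^*V$ and using (2) gives

$$\tfrac12\tfrac d{dt}|\dot c|^2\le-\|\Phi\dot c\|^2+C(|\dot c|+\|\Phi\dot c\|)\,|\dot W|.$$

To bound $\nabla V(w_j)$, use $\|V_-\|\le C\rho(\rho+|\dot c|)$ and $|h_+'(R_j)|\prec1/N$, and apply (15) to the units other than $j$. Unit $j$ itself contributes no gradient at $w_j$. This yields $|\nabla V(w_j)|\prec\sqrt\rho\,(1+|\dot c|)$. Since $|c|\le C\min(1,\rho+|\dot c|)$, we get $|\dot W|\prec\sqrt\rho\,(\rho+|\dot c|)$. Hence $\frac d{dt}|\dot c|^2\le-a|\dot c|^2+L^C\rho^3$. ∎

Pointwise control comes from independence, through the following lemma, also proved in Appendix A.2.

**Lemma 4.** *Fix $A>0$. There is a constant $C$ such that, for each $f\in\mathcal H$ and a uniform point $w^0$, with probability at least $1-N^{-A}$,*

$$|D^sf(w)|\le C[f]\,\psi(x)x^{-s}\quad\text{for all }w\text{ and }s\le2,\qquad x=x_0+|w-w^0|.$$

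For each pair $(i,j)$, including $i=j$, the flow without the units $i$ and $j$ is independent of $w_i^0$. We apply Lemma 4 at $w_i^0$ to its residual minus $U$. We take a union bound over all pairs and over a polynomially fine grid of times in $[0,N^k]$. These flows are $N^C$-Lipschitz in time, so the bound extends to all times with $[f]+1/N$ in place of $[f]$.

**The cavity fields.** Let bars denote the flow without unit $*$. For each $i$ we compare it with a *partner* network, with residual $V$:

* For $i\ne*$, the partner is the flow without $*$ and $i$.
* For $i=*$, the partner is the full network.

Exactly one of the two networks contains unit $i$, and $(c_i,w_i)$ denotes the unit there. Let $V^{(i)}$ be the residual of the other one. Let $\Delta_i=|W-\bar W|$, taken over the common units. Put

$$F=\pm c_i\phi_{w_i},\qquad G=V-\bar V+F_+,\qquad\tilde V_i=V^{(i)}\pm G,$$

with the upper signs for $i=*$. The function $(\phi_{w_i})_+$ has value $\mu$ and zero gradient at $w_i$. Hence

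$$\dot c_i=\tilde V_i(w_i)-\mu c_i,\qquad\dot w_i=c_i\nabla\tilde V_i(w_i).$$

Set $\theta=L^{1/8}[\bar V-U]+L^{-3/2}\chi/\sigma$, and consider three conditions.

* **(H1)** $\bar W$ is $0$-admissible.
* **(H2)** $|D^s(\tilde V_i-U)(w)|\le\theta\psi(x)x^{-s}$ for $s\le2$, where $x=x_0+|w-w_i^0|$. This is required at every $w$ if $i\ne*$, and at $w=w_*$ if $i=*$.
* **(H3)** $\Delta_i\le\kappa x_i$ and $\operatorname{dist}(w_i,\Pi_i)\le\kappa$ for every $i$.

Suppose they hold on $[0,t_1]$, where $t_1\le\min(T',T+M)$. By Lemma 3, $\sigma^2[\bar V-U]^2\le C\sigma^2+C|\dot{\bar c}|^2/K$, and $[\bar V-U]\le CL^{-7/4}$ for $t\ge CL$. The decrease of the error gives $\int|\dot{\bar c}|^2\le C$. These facts imply (8), so Lemma 1 applies to every $i$.

The response of the other units to unit $i$ is then small, as we show in Appendix A.3.

**Lemma 5.** *Under (H1)–(H3), for every $i$ and $t\le t_1$,*

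$$\Delta_i+|c-\bar c|\prec\kappa^3x_i,\qquad\|G\|\le C\sqrt{L/K}\,e^{-at}+L^C\kappa^3\theta\psi(x_i).\tag{18}$$

**Proposition 6.** *Conditions (H1)–(H3) hold on $[0,T+M]$.*

*Proof.* We show that they imply strictly stronger bounds. For (H1) this is Lemma 1, parts 1 and 3.

For (H2), the first term in the bound on $\|G\|$ is at most $C\sigma\theta/L$. If $i\ne*$, then $\psi(x_i)\prec\sigma$, so $\|G\|\le C\sigma\theta/L$ and

$$[V^{(i)}-U]\le[\bar V-U]+C\|G\|/\sigma+C|c_i|\le CL^{-1/8}\theta.$$

If $i=*$, then $V^{(*)}=\bar V$ and $\|G\|\le C\theta\psi(x_*)/L$. In both cases Lemma 4 and (2) give (H2) with an extra factor $CL^{-1/8}$. This calculation also applies at $t=0$, where $G=-F_-$.

The first part of (H3) improves by (18). The second is immediate while $x_i\le\kappa^2$, which covers all $i\ne*$. Once $x_*$ has reached $\kappa^2$, Lemmas 3 and 5 give

$$\|\tilde V_*-U\|\prec\rho+\kappa^3\psi(x_*)\prec\kappa^3\psi(x_*).$$

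The drift $c_*u'(R_*)(b-R_*w_*)$ does not increase the distance to $\Pi_*$, by Lemma 1, part 4. By (12), this distance is at most $\kappa^2+L^C\kappa^3\int\psi(x_*)^2\le\kappa/2$.

By continuity the conditions hold up to $\min(T',T+M)$, which equals $T+M$ by Lemma 1, part 5. ∎

## 6. Transition to Perfect Learning

We can now prove Theorem 1. Part (a) is Lemma 1, part 5. Part (c) follows from (H1) and (H3) for $i=*$.

We have $\|U-(\phi_b)_+\|\le C\lambda$ and $\|(\phi_b)_+\|^2=\mu$. Thus (17) with $\dot c=0$ gives the value of the RFM plateau. For the full network $V=\bar V+G-F_+$, so Lemmas 3 and 5 give

$$\|V-(\phi_b-c_*\phi_{w_*})_+\|\prec\kappa^3\qquad(t_0\le t\le T+M).\tag{19}$$

Lemma 1, part 4, gives $T-t\le C\psi'(x_*)^{-2}$. Hence $|c_*|\le C(T-t)^{-1/2}$, which proves (b).

Since $(-1)^\ell(\phi_{-b})_+=(\phi_b)_+$, Eq. (19) and Lemma 1, part 5, give $\epsilon_g(T+M)\le Ce^{-aM}+o(1)$. The error is nonincreasing, so (d) follows.

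For (e) we may assume $R_*(0)>0$, because for odd $g$ the dynamics is invariant under $(c_*,w_*)\mapsto(-c_*,-w_*)$. Let $c$, $W$ and $\Phi$ refer to the units other than $*$, and put

$$r^2=|c|^2+(c_*-1)^2+|w_*-b|^2.$$

At time $T+M$ we have $r\le Ce^{-aM}+o(1)$, and $W$ is $o(1)$-admissible. Fix a small constant $\Delta_0$, independent of $M$. Consider the times during which $r\le\Delta_0$ and $W$ is $\Delta_0$-admissible. If $v$ is the part of $w_*-b$ tangent at $b$, then

$$V=-\Phi c-(c_*-1)\phi_b-\partial_v\phi_b+O(r^2)\quad\text{in }\mathcal H.\tag{20}$$

The high-degree parts of the second and third terms are orthogonal, with squared norms $\mu(c_*-1)^2$ and $h_+'(1)|v|^2$. By (15), their scalar products with $\Phi_+c$ are at most $(C\Delta_0+o(1))r^2$. Together with (13), this gives $\|V\|\ge ar$. Using (20) again,

$$\tfrac12\tfrac d{dt}r^2=\big\langle V,\ \Phi c+(c_*-1)\phi_b+\partial_v\phi_b+O(r^2)\big\rangle\le-\tfrac12\|V\|^2\le-ar^2.$$

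Moreover $|\dot W|\le C|c|\,\|V\|\le C\|V\|^2$. The further displacement of $W$ is therefore at most $Cr(T+M)^2$. For a large constant $M$, both restrictions hold forever and $r$ decays exponentially. Finally,

$$\epsilon_g(t+1)\le\int_t^{t+1}\|V\|^2\le r(t)^2,$$

which proves (e). ∎

## 7. Conclusion

At the widths considered, the RFM gives the correct error of a fully trained network for a long but finite time. The lazy units fit the teacher up to degree $\ell$, and in doing so remove the signal that would have moved the first layer quickly. The plateau ends when the best aligned unit escapes, after a time $N^{\min(2\gamma-\ell-1,\ \ell+1)+o(1)}$. For the error function and tanh, the student then converges to the teacher exactly.

The proof does not cover $K\propto N$ or the other excluded exponents. It also leaves open the ReLU activation, unequal learning rates in the two layers, and learning rates $\eta$ of order one.

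## Appendix

### A.1 Estimates for the kernel

Write $h=\sum_j\hat h_jP_j$. Each $q^j$ is a convex combination of the $P_m$ with $m\le j$ and the same parity, and the weight of $P_j$ tends to one for fixed $j$. Hence all moments $\sum_j\hat h_jj^s$ are bounded, $\hat h_j\ge h_j/2$ for $j\le\ell$, and $\hat h_j=0$ when $h_j=0$.

For the harmonic components $f_j$ of $f$ we have

$$\|f\|^2=\sum_j\frac{n_j}{\hat h_j}\|f_j\|_2^2,\qquad\|f_j\|_\infty\le\sqrt{n_j}\,\|f_j\|_2.$$

The operators $\partial_A$ preserve degrees. Bernstein's inequality on great circles gives $|\nabla f_j|\le j\|f_j\|_\infty$. Iterating and summing over $j$ proves (2).

Let $|D^sf|_{\rm HS}\ge|D^sf|$ be the Hilbert–Schmidt norm of the multilinear form $D^sf$. The sum of $\partial_A^2$ over an orthonormal basis is the spherical Laplacian. With $e_j=j(j+N-2)$, it follows that

$$\big\||D^sf_j|_{\rm HS}\big\|_2^2=e_j^s\|f_j\|_2^2,\qquad|D^sf_j|_{\rm HS}^2\le j^2n_je_j^{s-1}\|f_j\|_2^2\quad(s\ge1).$$

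Since $n_{j+1}/n_j\ge1+(N-3)/(j+1)$, the ratio $e_j^s/n_j$ decreases in $j\ge1$ for large $N$. Therefore

$$\begin{gathered}\big\||D^sf_-|_{\rm HS}\big\|_2\le CN^{s/2}\|f_-\|_2,\qquad\big\||D^sf_+|_{\rm HS}\big\|_2\le CN^{(s-k)/2}\|f_+\|,\\|D^sf|_{\rm HS}\le CN^{(s-1)/2}\|f\|\quad(s\ge1).\end{gathered}\tag{21}$$

For (5), note that $h_+$ equals $\sum_{j\ge k}h_jq^j$ minus its $L^2$ projection on polynomials of degree at most $\ell$. This projection has norm $O(N^{-k/2})$. The moments of $\sqrt Nq$ converge to Gaussian moments, so the projection is a polynomial in $\sqrt Nq$ with coefficients $O(N^{-k/2})$. This gives the first estimate. The second follows from

$$P_\ell(q)=(1+O(1/N))q^\ell+\sum_{1\le m\le\ell/2}O(N^{-m})q^{\ell-2m}.$$

### A.2 Estimates for the random hidden layer

*Proof of Lemma 4.* The logarithmic Sobolev inequality on the sphere implies, for Lipschitz $F$ and $q\ge2$,

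$$\|F\|_q\le\|F\|_2+C\sqrt{q/N}\,\|\nabla F\|_q$$

(Aida and Stroock, 1994). We iterate it as in Bobkov et al. (2019), with $q=L$.

Let $(f',n,m)$ be either $(f_-,\ell,N^{\ell/2}\|f_-\|_2)$ or $(f_+,k,\|f_+\|)$. By (2), $|D^sf'|\le Cm$ for each fixed $s\ge n$. Downward induction with (21) gives $\||D^sf'|\|_q\le Cmx_0^{n-s}$ for $s\le n$. By Markov's inequality these bounds hold at $w^0$, with a larger constant and the required probability.

Integrating along geodesics, again by downward induction, gives $|D^sf'(w)|\le Cmx^{n-s}$. Finally, $N^{\ell/2}\sigma x^\ell\le\psi(x)$ and $x^k\le C\psi(x)$. ∎

*Proof of Lemma 2.* We use Rudelson's (1999) inequality in the following form. Let $Y_j$ be independent positive operators of total rank at most $N^C$. Put $B=\mathbb E\max_j\|Y_j\|_{\rm op}$ and $m=\|\sum_j\mathbb EY_j\|_{\rm op}$. Then

$$\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_{\rm op}\le C\big(\sqrt{LBm}+LB\big).\tag{22}$$

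Indeed, symmetrization and the matrix Khintchine inequality on the span of the ranges bound the left side by $C(LB\,\mathbb E\|\sum_jY_j\|_{\rm op})^{1/2}$. We also use $\|p\|_4\le C\|p\|_2$ for polynomials of bounded degree (Beckner, 1992).

*The initial configuration.* All moments of $\omega_j$ are bounded. From (21), (22) and Markov's inequality we obtain, for fixed $n$ and $s\ge1$,

$$\Big|\sum_jp(w_j^0)^2-K\|p\|_2^2\Big|\prec\rho K\|p\|_2^2,\qquad\sum_j\omega_j^n\le CK,$$

$$\sum_j\omega_j^n|D^sp(w_j^0)|_{\rm HS}^2\le CKN^s\|p\|_2^2,\qquad\sum_j|D^sf(w_j^0)|_{\rm HS}^2\prec N^s\rho^2\|f\|^2.\tag{23}$$

For the last bound we used $m\le CKN^{s-k}$, $B\le CN^{s-1}$ and (3).

The matrix $E=\Phi_+^*\Phi_+-\mu$ has zero diagonal. We decouple as in Vershynin (2010): averaging over subsets $S$ gives $\mathbb E\|E\|_{\rm op}\le4\max_S\mathbb E\|E_{S,S^c}\|_{\rm op}$. Given the points in $S^c$, the rows of this block are independent. By (21), their second moment matrices have norm at most $CN^{-k}(\mu+\|E_{S^c,S^c}\|_{\rm op})$. By (5), the largest squared row norm has mean $\prec KN^{-k}$. Now (22) gives

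$$(\mathbb E\|E\|_{\rm op})^2\prec\rho^2(1+\mathbb E\|E\|_{\rm op}),$$

and so $\|E\|_{\rm op}\prec\rho$ with the required probability.

The vectors $h_+(R_j(0))Z_{w_j^0}$ are independent and centered in $L^2$, with mean squared norm at most $CN^{\ell-k}$. Hence

$$\Big|\sum_jp(w_j^0)h_+(R_j(0))\Big|\le C\frac{\sqrt K}N\|p\|_2\le C\rho K\sigma\|p\|_2.$$

Omitting two indices preserves these bounds, since $|p|\le CN^{\ell/2}\|p\|_2$.

*Admissible configurations.* For $\Delta=0$, expand values and gradients around $w_j^0$ to order $k$. The remainders are negligible by (2). With $\Phi^0$ denoting the initial operator, (23) gives (14) and

$$|(\Phi-\Phi^0)^*p|\le CL^{-7/4}\sqrt K\|p\|_2,\qquad|(\Phi-\Phi^0)^*f|\prec\rho\|f\|.$$

These imply (13). By (5), $|h_+(R_j)|\le CN^{-k/2}\omega_j^k$, and its change from the initial value is at most $CL^{-7/4}N^{-k/2}\omega_j^k$. This proves (16).

A further displacement of size $\Delta$ changes the vector of values or gradients of any $f'\in\mathcal H$ by at most $C\Delta\|f'\|$. As $\|p\|\le C\rho\sqrt K\|p\|_2$ and $\omega_j\prec1$, Eqs. (13) and (14) follow for all $\Delta\le1$.

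For (15), Eq. (5) gives $|q|^k\le C|h_+(q)|+CN^{-k/2}$. Thus, for every unit vector $e$,

$$\sum_j|e\cdot w_j^0|^{2k}\le C|(\Phi_+^0)^*\phi_e|^2+C\le C.$$

Let $w^\perp$ be the part of $w$ orthogonal to $\Pi_i$. By (5) and (6),

$$|h_+(w\cdot w_j)|\le C\big(x_0+|w^\perp\cdot w_j^0|+|w_j-w_j^0|\big)^k.$$

Summing squares and using $k\ge3$ proves the first bound. The second follows from a difference quotient with step $\min(1,\sqrt\rho+d)$, whose error is controlled by (2). ∎

### A.3 Response of the network to one unit

We prove Lemma 5. Fix $i$, write $\Delta=\Delta_i$, and let $\Phi$, $\bar\Phi$ and $\delta c=c-\bar c$ refer to the common units. Define

$$(\Gamma,\Psi)=\begin{cases}\big(L^C\sqrt N\sigma\theta,\ L^C\sigma\theta\big),&t\le t_0,\\\big(C\Lambda+C\kappa^2\psi'(x_i),\ C\psi(x_i)\big),&t>t_0.\end{cases}$$

By (7), (8) and (12),

$$\int_0^t(\Gamma^2+\Psi^2)\le C\ln L,\qquad\int_0^t\Psi^2\prec x_i(t)^2,\qquad\Gamma x_i\prec\Psi.\tag{24}$$

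Let $j$ be a common unit, and let $w$ lie on the geodesic from $\bar w_j$ to $w_j$. Then $|w-w_j^0|\le|\bar w_j-w_j^0|+\kappa x_i$, and $\bar V=\tilde V_j-\bar c_j(\phi_{\bar w_j})_+$. So (H2), (4) and Lemma 1 give

$$|\nabla\bar V(w)|\le\Gamma,\qquad|\bar c_j|\big(|D\bar V(w)|+|D^2\bar V(w)|\big)\le\Gamma^2,\qquad|\bar c_j|+|\dot{\bar c}_j|\le\frac{\Gamma\omega_j}{\sqrt N}.\tag{25}$$

Also $\|F\|+\|\dot F\|\le C\Psi$, and $|c|,|\bar c|\le C$ by (13). Put

$$y=\Phi^*G_-,\qquad Y^2=|\delta c|^2+\|G_-\|^2,\qquad S^2=|\delta c|^2+|y|^2,\qquad\mathcal E=\Gamma\Delta+\kappa^3\Psi.$$

We have $\|G_-\|\le C\rho|y|$, so $Y\le S$.

Every configuration of points on the geodesics is $\Delta$-admissible. For $v=\bar c$ or $v=\dot{\bar c}$, the mean value theorem, (14) and (25) therefore give

$$|\langle(\Phi-\bar\Phi)v,G_-\rangle|\le C\Gamma\Delta|y|,\qquad\|(\Phi_+-\bar\Phi_+)v\|\le\kappa^3\Gamma\Delta.\tag{26}$$

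Since $G=-\Phi\,\delta c-(\Phi-\bar\Phi)\bar c-F_-$, it follows that

$$\|G\|\le CY+\kappa^3\Gamma\Delta,\qquad\delta c\cdot y=-\|G_-\|^2+O(\mathcal E|y|).\tag{27}$$

*Output weights.* By (13), (15), (H3), (25) and (26),

$$\delta\dot c=\Phi^*(G-F_+)+(\Phi-\bar\Phi)^*\bar V=y-\mu\,\delta c+O(\kappa|\delta c|+\mathcal E).\tag{28}$$

Next,

$$\tfrac12\tfrac d{dt}\|G_-\|^2=-y\cdot\delta\dot c-\big\langle G_-,\ (\Phi-\bar\Phi)\dot{\bar c}+\dot F\big\rangle-\big\langle G_-,\ \dot\Phi c-\dot{\bar\Phi}\bar c\big\rangle.$$

The second term is $O(\mathcal E|y|)$. The third is the difference between $\sum_jc_j^2\nabla G_-(w_j)\cdot\nabla V(w_j)$ and the same sum with $\bar c_j,\bar w_j,\bar V$. By (2), its size is at most

$$C\|G_-\|\big(|\delta c|+\|G\|+\Psi+\Gamma\Delta\big)\le C\rho S^2+C\mathcal ES.$$

Inserting (28) and using the second relation in (27), we find

$$\tfrac12\tfrac d{dt}Y^2\le-\mu|\delta c|^2-|y|^2+C\kappa S^2+C\mathcal ES\le-aS^2+C\mathcal E^2.\tag{29}$$

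*Hidden weights.* We have

$$\dot w_j-\dot{\bar w}_j=\bar c_j\big(\nabla\bar V(w_j)-\nabla\bar V(\bar w_j)\big)+\delta c_j\nabla\bar V(w_j)+(\bar c_j+\delta c_j)\nabla(G-F_+)(w_j).$$

Use (25) for the first two terms. In the last term, use (14) and (25) for $\bar c_j$, and (2) for $\delta c_j$. This gives

$$|\dot W-\dot{\bar W}|\le C\Gamma(\mathcal E+S)+CS(S+\Psi).$$

As $\Delta=o(1)$, Young's inequality and (29) yield

$$\tfrac d{dt}(\Delta^2+Y^2)\le C(\Gamma^2+\Psi^2)\Delta^2+C\kappa^6\Psi^2.$$

Initially $\Delta=0$ and $Y^2\le CL/K\le\kappa^6x_0^2$. By (24), the factor in Gronwall's inequality is only $L^C$. Hence $\Delta+Y\prec\kappa^3x_i$, and so $\mathcal E\prec\kappa^3\Psi$.

Returning to (29), and using $S\ge Y$, (8) and (12), we obtain

$$Y(t)^2\le C\frac LKe^{-at}+L^C\kappa^6\big(\chi(t)^2+\psi(x_i(t))^2\big).$$

Together with (27) and $\chi+\psi(x_i)+\Psi\prec\theta\psi(x_i)$, this proves (18). ∎

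### A.4 Finite learning rate

**Theorem 2.** *Fix $A_1>0$ and a sufficiently large $A_2$. Run one-pass SGD with $\eta=N^{-A_2}$, normalizing the $w_i$ after each step. Then the estimates of Theorem 1 hold for $t\le2T$, with $N^{-A_1}$ added to the bound in (e).*

*Proof.* Let $\nu=\eta/K$. Work up to time $N^k$, and stop if $|c|>N^k$. Except with probability $O(e^{-N})$, all inputs satisfy $|\xi|\le N$, and this truncation changes the mean gradients by $O(e^{-N})$. The sample gradients and the first two derivatives of $\epsilon_g$ are then at most $N^C$, with $C$ independent of $A_2$.

Group the steps into blocks of $\lceil\nu^{-1/2}\rceil$. By Azuma's inequality, with probability tending to one, the noise sums to at most $N^C\nu^{3/4}$ in every block. The variation of the drift and the normalization contribute at most $N^C\nu$ per block. The geodesic interpolation of the block endpoints therefore solves (1) up to an error $N^C\nu^{1/4}\le N^{-A}$, where $A$ can be made as large as we wish. It also stays within $N^{-A}$ of the iterates.

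Along this path, $\frac d{dt}\epsilon_g\le-\frac12|\nabla\epsilon_g|^2+N^{-2A}$. Thus $\|V\|\le C$ and $|c|\le CN^{k/2}$, and the process is never stopped.

Use this path as the full network, and keep the exact flows for the networks without $*$. Lemmas 2–4 are unaffected. The error enters in three places.

1. In Lemma 1 for $i=*$, it is negligible before $t_0$. Afterwards $|c_*|\ge N^{-C}$, so it can be absorbed into $e$ and $e'$.
2. In Lemma 5 for $i=*$, it adds $N^{C-A}$ to the differential inequalities, which is smaller than $\kappa^6\Psi^2$. It is likewise negligible in the bound on the distance to $\Pi_*$.
3. In Section 6, it adds $N^{C-A}$ to the bounds on $\frac d{dt}r^2$, $\frac d{dt}\epsilon_g$ and $|\dot W|$. Up to time $2T$ this contributes at most $N^{-A_1}$. ∎
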